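\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\hat{\mathbf{H}}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Omb}{\mathbf{\Omega}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\DeclareMathOperator{\tr}{tr}

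\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Claim}[Thm]{Claim}

\begin{document}
\title{A Short Analysis of\\ Block Subsampled Hadamard Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof that the \textit{block-SRHT}, a sketch introduced for coded regression by Charalambides, Mahdavifar, Pilanci and Hero, is a subspace embedding. The proof bounds one expected trace by exchanging one sample. It uses neither a flattening lemma nor a matrix Chernoff bound. The original theorem cannot be proved in the generality stated: it asserts that blocks of $\tau$ rows divide the number of samples by $\tau$, and we show that this is false for large $\tau$. We prove that $O\big((d+\log(1/\delta))\log(d/\delta)/\epsilon^2\big)$ blocks suffice for every partition, and that this order is necessary for consecutive blocks. This yields the original theorem up to the block size at which it stops being true. The same argument recovers the stated rate at every block size for the \textit{garbled} block-SRHT, provided that $\delta\geqslant2^{-d}$.
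\end{abstract}

\section{Introduction and Preliminaries}
\label{intro}

We give an elementary analysis of a sketch used to speed up distributed linear regression. The \textit{Subsampled Randomized Hadamard Transform} (SRHT) multiplies the data by random signs and a Hadamard matrix, and then samples rows \cite{AC06,DMMS11,Tro11}. Charalambides, Mahdavifar, Pilanci and Hero \cite{CMPH22,CMPH23} sample \textit{blocks} of rows instead. Each block is held by one worker, and the sample models the workers who respond in time. The main approximation result of \cite{CMPH22} is its Theorem 7, a subspace embedding guarantee for this \textit{block-SRHT}. That theorem is our subject; we do not treat the security results of \cite{CMPH22}.

The usual proof of such a guarantee has three stages. One proves a tail bound for the row norms of the transformed basis, conditions on all rows being small through a union bound, and applies a matrix Chernoff bound. We replace the three stages by one calculation, in which the signs and the sample are averaged together. Its ingredients are the spectral theorem, Jensen's inequality and the moments of a $\chi^2$ variable. The entire proof is Appendix \ref{app_main}, and it quotes no concentration theorem.

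A second benefit is that the resulting bound has the optimal order, which lets us correct the theorem. If its hidden constant may depend on the block size $\tau$, the theorem is true and follows from ours. If the constant is absolute, as the factor $1/\tau$ in the statement suggests, the theorem is \textit{false}. We give a counterexample, and determine up to constants the block sizes for which the statement survives. We also show that the random row permutation, which \cite{CMPH22} adds for security, restores the factor $1/\tau$.

Several earlier works are close to this one. The simplest analysis of the SRHT that we know is Tropp's \cite{Tro11}, which has the three stages above. Its matrix Chernoff bound rests on Lieb's concavity theorem, and earlier versions rest on the Golden--Thompson inequality \cite{AW02}. Cohen, Nelson and Woodruff \cite{CNW16} avoid the conditioning by means of the noncommutative Khintchine inequality, and obtain $O\big((d+\log\frac{1}{\epsilon\delta})\log(d/\delta)/\epsilon^2\big)$ rows. For $\tau=1$, our bound removes the $\epsilon$ inside their logarithm. The first half of our calculation is the exchangeable pairs argument of Mackey, Jordan, Chen, Farrell and Tropp \cite[Lemmas 2.4, 3.4 and Theorem 7.1]{MJCFT14}, who build on work of Stein and Chatterjee; we reprove what we use. What we add is a clipped test function and an absorption step, which together remove the need for a uniform bound on the blocks. Our counterexample uses the decimated identity matrix, which appears in \cite[Sec.~3.3]{Tro11} as a coupon collector example.

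In \ref{setup_sec} we define the sketch and record the original statement. In \ref{main_sec} we present two lemmas and the embedding theorem, and in \ref{size_sec} the counterexample and the matching lower bound. We treat the garbled sketch in \ref{garbled_sec}, and conclude in \ref{concl_sec}. The proofs are in the appendices.

\section{Block Subsampled Sketches}
\label{setup_sec}

\subsection{Sampling Blocks}

Let $N=K\tau$ be a power of two, and fix a partition of $\N_N=\{1,\dots,N\}$ into sets $\K_1,\dots,\K_K$ of size $\tau$. The blocks are \textit{consecutive} if $\K_k=\{(k-1)\tau+1,\dots,k\tau\}$, as in \cite[Algorithm 1]{CMPH22}. We write $\Vb_{(i)}$ for the $i^{th}$ row of a matrix $\Vb$, and $\Vb_{(\K_k)}$ for its rows indexed by $\K_k$.

Draw $j_1,\dots,j_q$ independently and uniformly from $\N_K$, and set $r=q\tau$. Let $\Omb\in\R^{r\times N}$ stack the blocks $j_1,\dots,j_q$ of $\sqrt{K/q}\cdot\Ib_N$. The block-SRHT is
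$$ \Sk=\Omb\Hb_N\Db, \qquad \Hb_N=\frac{1}{\sqrt N}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes\log N}, $$
where $\Db$ is a diagonal matrix of independent uniform signs, independent of $\Omb$. The sketch reduces the dimension when $q<K$. Throughout, $\log$ has base two, $0<\epsilon\leqslant1$ and $0<\delta\leqslant1/2$.

\subsection{The $\ell_2$-Subspace Embedding Property}

Let $\Ub\in\R^{N\times d}$ be an orthonormal basis for the column space of the data matrix $\Ab$. We call $\Sk$ a \textit{$(1\pm\epsilon)$-embedding} if
\begin{equation}
\label{emb}
  \|\Ib_d-\Ub^T\Sk^T\Sk\Ub\|_2\leqslant\epsilon .
\end{equation}
The statement under study is the following.

\begin{Claim}[{\cite[Theorem 7]{CMPH22}}]
\label{claim}
The block-SRHT satisfies \eqref{emb} with probability at least $1-2\delta$, for
\begin{equation}
\label{claimed_q}
  q=\Theta\Big(\frac d\tau\log(Nd/\delta)\log(d/\delta)/\epsilon^2\Big).
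\end{equation}
\end{Claim}

\section{The Block-SRHT}
\label{main_sec}

In this section, we bound the error $\Zb=\Ub^T\Sk^T\Sk\Ub-\Ib_d$. The matrix $\Ib_d+\Zb$ is an average of $q$ positive semidefinite samples. Let $\Yb$ be one of them, and let $\Zb'$ be the error after $\Yb$ is replaced by a fresh sample $\Yb'$. Given $\Zb$, the old sample has mean $\Ib_d+\Zb$ and the new one has mean $\Ib_d$. Yet the two play symmetric roles, and exchanging them barely moves $\Zb$. These facts force $\Zb$ to be small.

\begin{Lemma}
\label{swap_lem}
Let $n>0$. Let $\Yb,\Yb'\succeq0$ and $\Zb,\Zb'$ be random symmetric $d\times d$ matrices taking finitely many values, such that:
\begin{enumerate}
\item[(a)] $(\Yb,\Zb,\Yb',\Zb')$ and $(\Yb',\Zb',\Yb,\Zb)$ have the same law;
\item[(b)] $\Zb-\Zb'=\theta(\Yb-\Yb')$, for a random scalar $|\theta|\leqslant1/n$;
\item[(c)] $\E[\Yb\mid\Zb]=\Ib_d+\Zb$ and $\E[\Yb'\mid\Yb,\Zb]=\Ib_d$.
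\end{enumerate}
Then, for every integer $p\geqslant1$:
$$ \Pr\big[\|\Zb\|_2>\epsilon\big]\leqslant\frac23\Big(\frac{6p}{n\epsilon^2}\Big)^p\,\E\big[(\tr\Yb)^{p+1}\big]. $$
\end{Lemma}

The right side involves one moment of one sample. We may therefore leave $\Db$ random, and never need all blocks to be flat at once. A standard Gaussian comparison bounds the moment.

\begin{Lemma}
\label{mom_lem}
For $\sig$ uniform on $\{\pm1\}^N$ and an integer $p\geqslant1$:
$$ \E\|\Ub^T\sig\|_2^{2p+2}\leqslant(\pi/2)^{p+1}\,d\,(d+2p)^p . $$
\end{Lemma}

\begin{Thm}
\label{main_thm}
Let $p=\lceil\log(d/\delta)\rceil$. For every block size and every partition, the block-SRHT satisfies \eqref{emb} with probability at least $1-\delta$, whenever
$$ q\geqslant20\,p\,(d+2p)/\epsilon^2 . $$
Thus $O\big((d+\log(1/\delta))\log(d/\delta)/\epsilon^2\big)$ blocks suffice.
\end{Thm}

\section{Dependence on the Block Size}
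\label{size_sec}

Theorem \ref{main_thm} has no factor $1/\tau$. The reason is that all the rows of a transformed block may coincide, in which case the block is worth a single row.

\begin{Prop}
\label{counter_prop}
Let the blocks be consecutive, and $d\leqslant K$. There is a $\Ub$ for which $\Sk\Ub$ has rank at most $q$, for every choice of signs and samples. Consequently, Claim \ref{claim} does not hold with an absolute constant.
\end{Prop}

The example also locates the gap in \cite[Appendix B]{CMPH22}. For $\Vb=\Hb_N\Db\Ub$, the variance computation there replaces
$$ \sum_{k=1}^K\big(\Vb_{(\K_k)}^T\Vb_{(\K_k)}\big)^2 \quad\text{by}\quad \sum_{i=1}^N\big(\Vb_{(i)}^T\Vb_{(i)}\big)^2 . $$
This drops the products of distinct rows within a block. In our example, the first sum is exactly $\tau$ times the second. A factor $1+\epsilon\tau/3$ is also treated as a constant later in that proof.

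A closer look at similar examples shows that the order in Theorem \ref{main_thm} cannot be improved, at any block size.

\begin{Thm}
\label{lower_thm}
There are absolute constants $c,C_0>0$ with the following property. Let the blocks be consecutive, $q<K$, $\epsilon<1$ and $d/\delta\geqslant C_0$. If, for every $\Ub$, the block-SRHT satisfies \eqref{emb} with probability at least $1-\delta$, then
$$ q\geqslant c\,\big(d+\log(1/\delta)\big)\log(d/\delta)/\epsilon^2 . $$
\end{Thm}

\begin{Cor}
\label{range_cor}
Claim \ref{claim} holds for every partition when
\begin{equation}
\label{range}
  \tau=O\left(\frac{d\log(Nd/\delta)}{d+\log(1/\delta)}\right),
\end{equation}
and in particular when $\tau=O(\min\{d,\log(Nd/\delta)\})$. Conversely, for consecutive blocks with $q<K$, $\epsilon<1$, $\delta\leqslant1/4$ and $d/\delta\geqslant2C_0$, it holds only when \eqref{range} does.
\end{Cor}

\section{The Garbled Block-SRHT}
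\label{garbled_sec}

The \textit{garbled} block-SRHT of \cite{CMPH22} is $\Sk=\Omb\Pb\Hb_N\Db$, where $\Pb$ is a uniform permutation matrix independent of $\Omb$ and $\Db$. The permutation lets us exchange single rows in Lemma \ref{swap_lem}, rather than whole blocks. This is what gains the factor $\tau$.

\begin{Thm}
\label{garbled_thm}
Let $p=\lceil\log(d/\delta)\rceil$ and $q\leqslant K$. The garbled block-SRHT satisfies \eqref{emb} with probability at least $1-2\delta$, if
\begin{equation}
\label{garbled_q}
  q\geqslant\frac{20\,p\,(d+2p)}{\tau\epsilon^2}\cdot\lceil\log(K/\delta)\rceil .
\end{equation}
For $\delta\geqslant2^{-d}$ it therefore attains the rate \eqref{claimed_q} at every block size, as it suffices that
$$ q\geqslant100\,\frac d\tau\,\lceil\log(K/\delta)\rceil\,\lceil\log(d/\delta)\rceil/\epsilon^2 . $$
If $\Omb$ instead selects any $q$ distinct blocks, independently of $(\Pb,\Db)$, the factor $\lceil\log(K/\delta)\rceil$ can be removed from \eqref{garbled_q}, and \eqref{emb} holds with probability at least $1-\delta$.
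\end{Thm}

The last case describes a network in which each block is stored once and the server keeps the first $q$ responses. There, the rate \eqref{claimed_q} suffices for all $\delta$. For sampling with replacement, some restriction on $\delta$ is needed; we give an example in Appendix \ref{app_garbled}.

\section{Concluding Remarks}
\label{concl_sec}

We derived the embedding property of the block-SRHT from one exchange of samples, with explicit constants and no dependence on $N$. The upper bounds use only that $\Hb_N$ is orthogonal with entries $\pm1/\sqrt N$, so they hold for every normalized Hadamard matrix. In the worst case, a consecutive block is no more useful than one row. The permutation of the garbled sketch should thus be kept for the sake of accuracy, even in applications that do not call for security.

\appendices

\section{Proofs of Section \ref{main_sec}}
\label{app_main}

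Functions act on symmetric matrices through their eigenvalues. Recall that the product of two positive semidefinite matrices has nonnegative trace.

\begin{proof}{[Lemma \ref{swap_lem}]}
Let $\phi(z)=\max\{-1,\min\{z,1\}\}$, and set
$$ f=\phi^{2p-1},\qquad g=\phi^{2p-2},\qquad M=\E\tr[\Zb f(\Zb)], $$
with $g\equiv1$ if $p=1$. The function $zf(z)$ is nonnegative, and is at least $\epsilon^{2p}$ when $|z|>\epsilon$. Hence $\Pr[\|\Zb\|_2>\epsilon]\leqslant M/\epsilon^{2p}$, and it remains to bound $M$.

\textit{Exchange.} Let $\Del=\Yb-\Yb'$. By (c) and then (a),
$$ M=\E\tr[\Del f(\Zb)]=\tfrac12\,\E\tr\big[\Del\big(f(\Zb)-f(\Zb')\big)\big]. $$
We have $f(x)-f(y)=(2p-1)\int_{\phi(y)}^{\phi(x)}s^{2p-2}\,ds$. The integrand is convex and $\phi$ is $1$-Lipschitz, so the trapezoid bound gives
$$ |f(x)-f(y)|\leqslant p\,|x-y|\,\big(g(x)+g(y)\big). $$
Take orthonormal eigenbases $\Zb\ub_i=x_i\ub_i$ and $\Zb'\vb_j=y_j\vb_j$, and let $c_{ij}=\ub_i^T\Del\vb_j$. By (b), $(x_i-y_j)\,\ub_i^T\vb_j=\theta c_{ij}$. Thus
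\begin{align*}
  \tr\big[\Del\big(f(\Zb)-f(\Zb')\big)\big]
  &=\sum_{i,j}c_{ij}\big(f(x_i)-f(y_j)\big)\ub_i^T\vb_j\\
  &\leqslant\frac pn\sum_{i,j}c_{ij}^2\big(g(x_i)+g(y_j)\big)\\
  &=\frac pn\tr\big[\Del^2\big(g(\Zb)+g(\Zb')\big)\big].
\end{align*}
Taking expectations and using (a) again, we get
\begin{equation}
\label{exch}
  M\leqslant\frac pn\,\E\tr[\Del^2g(\Zb)]\leqslant\frac pn\,\E\tr\big[(\Yb^2+\Yb'^2)g(\Zb)\big],
\end{equation}
since by (c) the cross terms contribute $-2\E\tr[\Yb g(\Zb)]\leqslant0$.

\textit{Absorption.} For $s\geqslant0$ we have $s\,g(z)\leqslant\phi(z)^{2p}+s^p$, as one sees by comparing $s$ with $\phi(z)^2$. Let $\kappa=6p/n$. Any $\Wb\succeq0$ satisfies $\Wb^2\preceq(\tr\Wb)\Wb$, so the choice $s=\kappa\tr\Wb$ gives
$$ \kappa\tr[\Wb^2g(\Zb)]\leqslant\tr[\Wb\phi(\Zb)^{2p}]+\kappa^p(\tr\Wb)^{p+1}. $$
Apply this to $\Yb$ and $\Yb'$ in \eqref{exch}. By (c) and (a),
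$$ 6M\leqslant\E\tr\big[(2\Ib_d+\Zb)\phi(\Zb)^{2p}\big]+2\kappa^p\,\E\big[(\tr\Yb)^{p+1}\big]. $$
Both $\phi(z)^{2p}$ and $z\phi(z)^{2p}$ are at most $zf(z)$, so the first term on the right is at most $3M$. Therefore $M\leqslant\frac23\kappa^p\,\E[(\tr\Yb)^{p+1}]$.
\end{proof}

\begin{proof}{[Lemma \ref{mom_lem}]}
Realize $\sig$ as the signs of a standard Gaussian vector $\gam\in\R^N$, so that $\sig=\sqrt{\pi/2}\cdot\E[\gam\mid\sig]$. By Jensen's inequality,
$$ \E\|\Ub^T\sig\|_2^{2p+2}\leqslant(\pi/2)^{p+1}\,\E\|\Ub^T\gam\|_2^{2p+2}. $$
The variable $\|\Ub^T\gam\|_2^2$ is $\chi^2$ with $d$ degrees of freedom, and its moment of order $p+1$ is $d(d+2)\cdots(d+2p)$.
\end{proof}

\begin{proof}{[Theorem \ref{main_thm}]}
Let $\Vb=\Hb_N\Db\Ub$ and $\Xb_k=K\Vb_{(\K_k)}^T\Vb_{(\K_k)}$. For every $\Db$,
$$ \frac1K\sum_{k=1}^K\Xb_k=\Ib_d \qquad\text{and}\qquad \frac1q\sum_{i=1}^q\Xb_{j_i}=\Ib_d+\Zb . $$
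Draw one more independent uniform index $j_0$. Set $\Yb=\Xb_{j_1}$, $\Yb'=\Xb_{j_0}$ and $\Zb'=\Zb-(\Yb-\Yb')/q$. Then (b) holds with $n=q$, and exchanging $j_0$ with $j_1$ gives (a). The two identities above give (c), since by symmetry $\E[\Xb_{j_i}\mid\Zb]$ is the same for $i=1,\dots,q$.

Each $\tr\Xb_k$ is the average of $\|\sqrt N\Vb_{(i)}\|_2^2$ over $i\in\K_k$, and each $\sqrt N\Vb_{(i)}$ has the law of $\sig^T\Ub$. By convexity, $\E[(\tr\Yb)^{p+1}]\leqslant\E\|\Ub^T\sig\|_2^{2p+2}$. As $\frac\pi3(3\pi)^p\leqslant\pi^{2p}\leqslant10^p$, the two lemmas give
\begin{equation}
\label{tail}
  \Pr\big[\|\Zb\|_2>\epsilon\big]\leqslant d\left(\frac{10\,p\,(d+2p)}{n\epsilon^2}\right)^p .
\end{equation}
For $n=q\geqslant20p(d+2p)/\epsilon^2$, this is at most $d\,2^{-p}\leqslant\delta$.
\end{proof}

\section{Proofs of Section \ref{size_sec}}
\label{app_size}

In this appendix the blocks are consecutive, and $\eb_i$ denotes a standard basis vector of the appropriate length. Note that $\Hb_N=\Hb_K\otimes\Hb_\tau$, and that $\Hb_\tau\eb_1$ is a constant vector.

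\begin{proof}{[Proposition \ref{counter_prop}]}
Let $\Ub$ have columns $\eb_a\otimes\eb_1\in\R^K\otimes\R^\tau$, for $a\in\N_d$. The columns of $\Hb_N\Db\Ub$ are $\pm(\Hb_K\eb_a)\otimes(\Hb_\tau\eb_1)$, and each is constant on every block. Every block thus consists of $\tau$ equal rows, and $\Sk\Ub$ has rank at most $q$.

Now take $K=\tau=d$, $\epsilon=1/2$ and $\delta=1/4$. Then \eqref{claimed_q} reads $q=\Theta(\log^2d)$, which is less than $d$ for large $d$. So $\Sk\Ub$ has a nonzero kernel, and \eqref{emb} holds with probability zero.
\end{proof}

For the lower bound we need two standard facts. The first is that multinomial counts $(n_1,\dots,n_s)$ are negatively associated \cite{JP83}, so that for every real $t$:
\begin{equation}
\label{neg}
  \Pr[n_a\geqslant t\text{ for all }a]\leqslant\prod_{a=1}^s\Pr[n_a\geqslant t].
\end{equation}
The second is a reverse Chernoff bound, which we prove by the usual change of measure.

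\begin{Lemma}
\label{binom_lem}
Let $s\geqslant2$, $\epsilon<1$, $B\sim\mathrm{Bin}(q,1/s)$ and $\mu=q/s$. Then $\Pr[B<(1-\epsilon)\mu]\geqslant e^{-18-8\epsilon^2\mu}$.
\end{Lemma}

\begin{proof}
Call this probability $\beta$, and let $\eta=\max\{2\epsilon,\sqrt{8/\mu}\}$. It suffices to show that $\beta\geqslant\frac14e^{-2\eta^2\mu}$. If $\eta\geqslant1$, this follows from $\Pr[B=0]=(1-1/s)^q\geqslant4^{-\mu}$.

Otherwise, change the success probability of each trial to $(1-\eta)/s$. By Chebyshev's inequality, the event then has probability at least $1-4/(\eta^2\mu)\geqslant1/2$. Under the original law, the likelihood ratio has second moment $(1+\eta^2/(s-1))^q\leqslant e^{2\eta^2\mu}$. By Cauchy--Schwarz, $1/4\leqslant\beta e^{2\eta^2\mu}$.
\end{proof}

\begin{proof}{[Theorem \ref{lower_thm}]}
We take $C_0=e^{120}$, with no attempt to optimize it. Let $h=\max\{d,\frac12\log(1/\delta)\}$, and let $s$ be the largest power of two not exceeding $\min\{h,K\}$. Our assumptions give $s\geqslant2$. Since $K$ is a power of two, $s<K$ implies $s>h/2$.

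For $\zb\in\R^s$, let $\yb(\zb)=\eb_1\otimes\zb\otimes\eb_1\in\R^{K/s}\otimes\R^s\otimes\R^\tau$. Then $\Db\yb(\zb)=\yb(\Db_s\zb)$, for $\Db_s$ a diagonal matrix of $s$ independent signs. Block $k$ of $\Hb_N\Db\yb(\zb)$ has squared norm $\frac sK(\Hb_s\Db_s\zb)_a^2$, where $a\equiv k\pmod s$. If $n_a$ counts the sampled indices congruent to $a$, we get
\begin{equation}
\label{bins}
  \|\Sk\yb(\zb)\|_2^2=\frac sq\sum_{a=1}^sn_a\,(\Hb_s\Db_s\zb)_a^2 .
\end{equation}
The counts are multinomial and independent of $\Db$. Set $\beta=\Pr[n_1<(1-\epsilon)q/s]$.

\textit{Case $h=d$.} Choose $\Ub$ whose column space contains every $\yb(\zb)$. As $\Hb_s\Db_s$ is orthogonal, \eqref{emb} and \eqref{bins} force $n_a\geqslant(1-\epsilon)q/s>0$ for all $a$. In particular $s\leqslant q<K$, so $s>d/2$. By \eqref{neg}, $1-\delta\leqslant(1-\beta)^s\leqslant e^{-s\beta}$. Hence $\beta\leqslant2\delta/s\leqslant4\delta/d$.

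\textit{Case $h>d$.} Choose $\Ub$ whose column space contains $\yb(\zb)$ for the flat vector $\zb=\Hb_s\eb_1$, a familiar hard input for randomized Hadamard transforms. With probability $2^{-s}$ we have $\Db_s=\Ib_s$, and then \eqref{bins} equals $sn_1/q$. Thus $2^{-s}\beta\leqslant\delta$. Since $d\leqslant2^h=\delta^{-1/2}$, we obtain $\beta\leqslant2^h\delta=\sqrt\delta\leqslant(\delta/d)^{1/3}$.

In both cases $\beta\leqslant4(\delta/d)^{1/3}$, and Lemma \ref{binom_lem} gives
$$ 8\epsilon^2q/s\geqslant\tfrac13\ln(d/\delta)-20\geqslant\tfrac16\ln(d/\delta)\geqslant20 . $$
It follows that $s<q<K$, so $s>h/2\geqslant(d+\log(1/\delta))/6$. Substituting this into $q\geqslant s\ln(d/\delta)/(48\epsilon^2)$ finishes the proof.
\end{proof}

\begin{proof}{[Corollary \ref{range_cor}]}
Under \eqref{range}, the value \eqref{claimed_q} with a large enough constant meets the requirement of Theorem \ref{main_thm}. For the converse, apply Theorem \ref{lower_thm} with $2\delta$ in place of $\delta$, and compare with \eqref{claimed_q}.
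\end{proof}

\section{Proofs of Section \ref{garbled_sec}}
\label{app_garbled}

We apply Lemma \ref{swap_lem} to a random transposition, the usual exchange for permutation statistics; see \cite[Sec.~10]{MJCFT14}.

\begin{proof}{[Theorem \ref{garbled_thm}]}
Condition on $\Omb$, and let $m$ be the largest number of times that any block is selected. For $i\in\N_N$, let $w_i$ be the number of selections of the block containing $i$, divided by $r$. Then $\sum_iw_i=1$ and $0\leqslant w_i\leqslant m/r$. With $\Vb=\Pb\Hb_N\Db\Ub$ and $\Xb_i=N\Vb_{(i)}^T\Vb_{(i)}$, we have
$$ \frac1N\sum_{i=1}^N\Xb_i=\Ib_d \qquad\text{and}\qquad \sum_{i=1}^Nw_i\Xb_i=\Ib_d+\Zb . $$
Draw $a$ from the distribution $w$ and $b$ uniformly from $\N_N$, independently of each other and of $(\Pb,\Db)$. Set $\Yb=\Xb_a$, $\Yb'=\Xb_b$ and $\Zb'=\Zb-(w_a-w_b)(\Yb-\Yb')$.

Condition (b) holds with $n=r/m$, and the two identities give (c). Exchanging rows $a$ and $b$ of $\Pb$ preserves its law and exchanges $(\Yb,\Zb)$ with $(\Yb',\Zb')$, which gives (a). Given $\Pb$ and $a$, the variable $\tr\Yb$ has the law of $\|\Ub^T\sig\|_2^2$. Hence \eqref{tail} holds with $n=q\tau/m$, and the conditional failure probability is at most $\delta$ whenever
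$$ q\geqslant20\,p\,(d+2p)\,m/(\tau\epsilon^2). $$

For distinct blocks $m=1$, which proves the last assertion. For sampling with replacement, let $k=\lceil\log(K/\delta)\rceil$. As $q\leqslant K$,
$$ \Pr[m>k]\leqslant K\binom{q}{k+1}K^{-k-1}\leqslant\frac{K}{(k+1)!}\leqslant\frac{K}{2^k}\leqslant\delta , $$
so \eqref{garbled_q} suffices. Finally, if $\delta\geqslant2^{-d}$ then $p\leqslant2d$, and so $d+2p\leqslant5d$.
\end{proof}

\subsection{Counterexample for Very Small $\delta$}

We show that, with replacement, even the garbled sketch does not attain \eqref{claimed_q} for all $\delta$. Let $s$ be a large power of two, and take
$$ d=1,\quad \tau=s,\quad K=s^2,\quad \epsilon=1/2,\quad \delta=s^{-6s}. $$
Then \eqref{claimed_q} reads $q=\Theta(s\log^2s)$, so $s\leqslant q\leqslant s^2/2$. Let $\Ub=\eb_1\otimes\Hb_s\eb_1\in\R^K\otimes\R^s$.

With probability $2^{-s}$ we have $\Db\Ub=\Ub$, and then $\Hb_N\Db\Ub$ has $K$ entries equal to $K^{-1/2}$. With probability at least $N^{-s}$, the permutation fills the first block with such entries. With probability $K^{-s}$, the first $s$ samples all select that block. When all three events occur,
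$$ \|\Sk\Ub\|_2^2\geqslant\frac Kq\cdot s\cdot\frac sK=\frac{s^2}{q}\geqslant2 . $$
Thus \eqref{emb} fails with probability at least $(2s^5)^{-s}>2\delta$.

\end{document}
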